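\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\bar{x}}
\newcommand{\xk}{x^{(k)}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\Ker}{{\rm Ker}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}

\begin{document}

\title{UNIFORM SPARSE RECOVERY BEYOND BASIS PURSUIT FOR GAUSSIAN MATRICES OF FIXED ASPECT RATIO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an $m\times n$ Gaussian matrix with $\delta\le m/n\le 1-\delta$, and let $s^*(A)$ be the largest sparsity at which basis pursuit recovers every vector measured by $A$. We give an algorithm that uses polynomially many arithmetic operations and, with overwhelming probability, recovers every vector with at most $s^*(A)+\eps n$ nonzero entries. The constant $\eps>0$ depends only on $\delta$; it is small, and we do not compute it. The same margin over basis pursuit holds for every family of supports fixed before $A$ is drawn, and the recovery is stable. Each iteration solves two convex $\ell_1$ problems and then makes a spectral correction. The proof does not need the value of $s^*(A)$. It shows instead that the kernel vectors on which basis pursuit nearly fails have light tails and many small nonzero entries. When $m/n$ is sufficiently close to $1$, a variant recovers all vectors with $0.31n$ nonzero entries, whereas basis pursuit fails at $0.24n$.
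\end{abstract}

\section{Introduction}
In compressed sensing (CS) one observes $y=A\bx$, where $A\in\R^{m\times n}$ has fewer rows than columns, and seeks the sparse vector $\bx$. The benchmark method is basis pursuit \cite{CT}:
\begin{equation}\label{BP}
\min_{x\in\R^n}\|x\|_1\quad\mbox{s.t.}\quad Ax=y.
\end{equation}
Its guarantee is \emph{uniform}: one matrix serves all sparse signals, even signals chosen after the matrix is seen. We say that a method \emph{recovers} an index set $T$ if it returns $\bx$ for every $\bx$ supported in $T$. Let $s^*(A)$ be the largest $j$ such that (\ref{BP}) recovers all sets of size at most $j$. For Gaussian $A$ with $m$ proportional to $n$, the number $s^*(A)$ is proportional to $n$. Lower bounds for it, and for the sectional threshold that concerns one fixed $T$, are given in \cite{Don,DT,St1}.

A large literature tries to do better by using non-convex penalties. Global minimizers of such penalties can have better uniform guarantees \cite{WXT,St2,TW}, but no efficient way to compute them is known in the range that they gain. The gains known for efficient methods concern a signal that is independent of $A$. Reweighted $\ell_1$ minimization \cite{CWB} provably raises this weak threshold for suitable amplitude distributions \cite{XKAH,KXAH}, and state evolution predicts gains for message passing with non-convex denoisers \cite{DJM,MRO}. For uniform recovery, Yin and Xin \cite{YX} studied the difference of convex functions algorithm (DCA)
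\begin{equation}\label{DCA}
x^{(k+1)}=\arg\min_x\ \|x\|_1-\langle R(\xk),x\rangle\quad\mbox{s.t.}\quad Ax=y,
\end{equation}
where the tilt $R$ comes from a concave penalty and $\|R\|_\infty\le1$. They proved that (\ref{DCA}) recovers every set $T$ that basis pursuit recovers. The iteration is thus never worse than (\ref{BP}) in this sense. With a fixed penalty it is essentially never better either (Proposition \ref{nogain}).

This leaves the question whether any efficient method is \emph{strictly} better, support by support. We answer it for Gaussian matrices with $\delta\le m/n\le1-\delta$. Fix any family of supports before drawing $A$. With overwhelming probability, if basis pursuit recovers all of them, then our algorithm recovers all of them even after each is enlarged by $\eps n$ arbitrary indices (Theorem \ref{main}). The algorithm does not know the family, and $\eps>0$ depends only on $\delta$. In particular it recovers all vectors of sparsity $s^*(A)+\eps n$. The comparison is with the actual performance of basis pursuit on $A$, and not with a lower bound for it. To our knowledge, no polynomial-time method was previously known to exceed $s^*(A)$ by a constant factor in this regime.

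The gain need not be tiny. As $m/n\to1$, which is the setting of error correction by linear programming, $s^*(A)/n$ tends to $0.239\ldots$ \cite{DMT}; see also \cite{KP}. We reach $0.31$ whenever $n-m\le\eta n$, for an absolute constant $\eta>0$ (Theorem \ref{square}). Sum-of-squares methods tolerate more errors, but their guarantees need $n$ to be a higher power of $n-m$ \cite{KKK}.

The mechanism behind Theorem \ref{main} is as follows. Just beyond its threshold, basis pursuit may return a vector far from $\bx$. Its dual solution, however, still confines $\bx$ to about $m$ coordinates. That is slightly too many for linear algebra to determine $\bx$ stably. To discard more coordinates, we \emph{maximize} a concave penalty over the near-minimizers of the $\ell_1$ norm. This is a convex problem, and where its solution stays small, $\bx$ is small on average. The main work is to prove that there are enough such coordinates. A remaining error lies close to a computable subspace of bounded dimension, which we search.

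Several ingredients are borrowed. The tilted objective is that of \cite{YX}, and the penalty is the minimax concave penalty of \cite{Zhang}. Searching a small eigenspace is the subspace enumeration of \cite{Kolla,ABS}, and our quadratic forms resemble the spectral estimators of \cite{MM}. Near-maximizers of random functions are commonly studied by resampling the disorder \cite{Chat}, and the double counting in Lemma \ref{gap} is a Peierls-type argument.

Section 2 collects facts about Gaussian kernels. Section 3 describes the algorithm and its cost. Section 4 states and proves the recovery theorem. Section 5 treats nearly square matrices, and section 6 concludes.

\bigskip

{\bf Notations.} A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $d=n-m$ and $V=\Ker(A)$, and $\Pi$ is the orthogonal projection onto $V$. A vector $x$ is \emph{feasible} if $Ax=y$. The vector $h_T$ is the restriction of $h$ to $T$, and $B_I$ consists of the rows of $B$ indexed by $I$. The norm $\|B\|$ is the operator norm, and $t_\pm=\max\{\pm t,0\}$. The Gaussian width of a set $N$ is $\omega(N)=\E\sup_{z\in N}\langle g,z\rangle$, with $\omega(\emptyset)=0$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ may depend on the constants fixed in the statement, but on nothing else. We always take $n$ large.

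\section{Preliminaries}
For an index set $T$, let
$$
\phi_T(h)=\|h_T\|_1-\|h_{T^c}\|_1 .
$$
By the null space property \cite[Theorem 4.4]{FR}, basis pursuit recovers $T$ if and only if $\phi_T(h)<0$ for all nonzero $h\in V$. Apart from ties, the same condition limits (\ref{DCA}). A related observation for reweighted $\ell_1$ minimization is in \cite{DG}.

\begin{prop}\label{nogain}
Let $P(x)=\sum_ip(|x_i|)$, where $p$ is continuous, concave and increasing, $p(0)=0$ and $0<p'(0+)<\infty$. Suppose that $\phi_T(h)>0$ for some $h\in V$. Then there is $\bx$ supported in $T$ with the following property: if a sequence starts at a solution of (\ref{BP}) and $P$ does not increase along it, then $\bx$ is not a limit point.
\end{prop}
\begin{proof}
Take $\bx=\zeta h_T$ with $\zeta>0$. Since $-\zeta h_{T^c}$ is feasible, $P\le p'(0+)\zeta\|h_{T^c}\|_1$ along the sequence. On the other hand, $P(\bx)/\zeta\to p'(0+)\|h_T\|_1$ as $\zeta\to0$.
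\end{proof}

Until the end of section 4, $\delta\in(0,\frac12]$ is fixed, $\delta n\le m\le(1-\delta)n$, and $A$ is Gaussian. The subspace $V$ is uniformly distributed. After enlarging the probability space we may therefore write
$$
V=\{Bz:z\in\R^d\},\qquad B\in\R^{n\times d}\ \mbox{Gaussian}.
$$
The matrix $B$ is used only in the analysis. We need the following standard facts, in which $G$ is a $k\times l$ Gaussian matrix \cite{DS,Ver}.

\begin{itemize}
\item[(F1)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2L^2}$. The same holds for the median, and for deviations below.
\item[(F2)] If $N$ is a set of unit vectors, then $\E\sup_{z\in N}\|Gz\|_2\le\sqrt k+\omega(N)$. If $l\le k$, the least singular value of $G$ has mean at least $\sqrt k-\sqrt l$. If $k$ and $l$ grow at comparable rates, then $\E\|G\|=\sqrt k+\sqrt l+o(\sqrt k)$.
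\item[(F3)] The probability that $G$ has $K$ singular values above $\sqrt k+\sqrt l+2+u$ is at most $e^{-Ku^2/2}$. If $l\le k$, the same holds for singular values below $\sqrt k-\sqrt l-2-u$.
\end{itemize}
To obtain (F3), note that the matrices of norm at most $\sqrt k+\sqrt l+2$ have probability at least $\frac12$. The vector of singular values is $1$-Lipschitz for the Frobenius norm. So a matrix with $K$ such outliers is at distance at least $u\sqrt K$ from that set, and (F1) applies to the distance. The lower edge is handled in the same way.

\begin{lem}[General position]\label{gp}
For $\eta\in(0,1)$ and $M\ge0$ there is $\tau\in(0,1)$ such that the following holds. If $G$ is $n\times l$ Gaussian with $1\le l\le n$, then w.h.p. $\|G\|\le3\sqrt n$ and
$$
\#\{i:\ \big||(Gz)_i|-a\big|\le\tau\}\le l+\eta n\quad\mbox{for all unit $z$ and all $a\in[0,M]$.}
$$
\end{lem}
\begin{proof}
The norm bound follows from (F1) and (F2), and we may assume $l+\eta n\le n$. Take $\tau$-nets of the sphere and of $[0,M]$, giving at most $(3/\tau)^l(1+M/\tau)$ pairs. Suppose that $\|G\|\le3\sqrt n$ and that $(z,a)$ violates the claim, and let $(z_0,a_0)$ be the nearest pair. At most $\eta n/2$ entries of $G(z-z_0)$ exceed $5\tau/\sqrt\eta$ in size. Hence more than $l+\eta n/2$ indices satisfy $||(Gz_0)_i|-a_0|\le7\tau/\sqrt\eta$. For a fixed pair this has probability at most $2^n(12\tau/\sqrt\eta)^{l+\eta n/2}$. The union bound is at most $(1+M/\tau)(72/\sqrt\eta)^n\tau^{\eta n/2}$, which is exponentially small when $\tau$ is small.
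\end{proof}

Set
$$
s=\lfloor m/2-\delta n/40\rfloor,\qquad \sigma(x)=\min_{|S|=s}\|x_{S^c}\|_2 .
$$
Apply the lemma to $B$ with $a=0$ and $\eta=\delta/40$. W.h.p., for every unit $z$, at least $2s+\delta n/40$ entries of $Bz$ exceed $\tau$ in size. So there are $c_0>0$ and $C_0\ge1$, depending only on $\delta$, such that w.h.p.
\begin{equation}\label{norms}
c_0n\le\|Bz\|_1\le\sqrt n\|Bz\|_2\le3n\quad\mbox{for all unit }z,
\end{equation}
and $\|h\|_2\le C_0\|h_{Y^c}\|_2$ for all $h\in V$ and $|Y|\le2s$. Taking $Y=S\cup T$ gives
\begin{equation}\label{ident}
\|x-\bx\|_2\le C_0\big(\sigma(x)+\|\bx_{T^c}\|_2\big)\quad\mbox{whenever }Ax=A\bx\mbox{ and }|T|\le s.
\end{equation}
Next, for every $\eta\in(0,1)$ there is $\tau\in(0,\frac14)$ such that w.h.p.
\begin{equation}\label{dual}
\#\{i:\ \big||v_i|-1\big|\le2\tau\}\le m+\eta n\quad\mbox{for all }v\in V^\perp .
\end{equation}
Indeed, a violator $v=A^\T u$ has $\|v\|_2\ge\sqrt m/2$, and so $\|u\|_2\ge\sqrt\delta/6$. It is excluded by the lemma with $G=A^\T$, $z=u/\|u\|_2$ and $a=1/\|u\|_2$.

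\begin{lem}\label{size}
If $T$ is fixed and $|T|\ge m/2-\delta n/30$, then w.h.p. basis pursuit does not recover $T$.
\end{lem}
\begin{proof}
Passing to a subset, assume $|T|=j=\lceil m/2-\delta n/30\rceil$. Let $l=\lfloor\delta n/9\rfloor$, so that $l\le d$ and $4l\le j$. Fix $m+l$ coordinates that include $T$. The kernel vectors supported on them form the range of an $(m+l)\times l$ Gaussian matrix $G$. Let $z$ be a top right singular vector of $G_T$. Then $G_Tz$ has norm $\|G_T\|$ and, up to sign, a uniform direction. The other entries of $Gz$ are independent standard normal variables. By (F1) and (F2), w.h.p. $\sqrt{\pi/2}\,\phi_T(Gz)$ is within $\delta n/100$ of
$$
j+\sqrt{jl}-(m+l-j)\ \ge\ 2j-m+l\ \ge\ \frac{2\delta n}{45}-1 .
$$
It is therefore positive.
\end{proof}

\section{Iterative $\ell_1$ framework with a spectral step}
Besides $s$ and $C_0$, the algorithm uses positive constants $\xi,\theta,K,\Lambda,\tau,\kappa$. They depend only on $\delta$ and are chosen in section 4.2. Define $p$ on $\R$ by
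$$
p(0)=0,\qquad p'(t)=\min\{1,(1-t/\theta)_+\}.
$$
It is concave and $1$-Lipschitz, and $p'$ is $(1/\theta)$-Lipschitz. For disjoint index sets $O$ and $Z\ne\emptyset$, define the quadratic form
$$
Q_{O,Z}(h)=\Lambda\|h_O\|_2^2+\frac{n}{|Z|}\|h_Z\|_2^2,\qquad h\in V .
$$

\begin{algorithm}[ht]
\caption{Iterative $\ell_1$ minimization with a spectral step}\label{alg}
Let $x^{(0)}$ be the feasible vector of least $\ell_2$ norm. For $k=0,1,\dots$, stop if $\sigma(\xk)=0$. Otherwise rescale $y$ and $\xk$ so that $2C_0\sigma(\xk)=\sqrt n$, put
$\cB=\{x:Ax=y,\ \|x-\xk\|_2\le2\sqrt n\}$, and do the following.
\begin{enumerate}
\item Find $v$ with $\|v\|_\infty\le1$ and $\min_{x\in\cB}\langle v,x\rangle\ge\min_{x\in\cB}\|x\|_1-\kappa n$. Put $U=\{i:|v_i|\ge1-\tau\}$.
\item Find $w\in\cB$ that minimizes, to within $\kappa n$, the convex function
$$\|x\|_1-\langle v,x\rangle-\sqrt\kappa\sum_{i\in U}p\big(\sgn(v_i)x_i\big).$$
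\item For each distinct nonempty set $Z_\ell=\{i\in U:\sgn(v_i)w_i\le\ell\}$, diagonalize a form on $V$ that is within $\kappa$ of $Q_{U^c,Z_\ell}$ in operator norm. Let $L_\ell$ be the span of its $K$ lowest eigenvectors. Take a grid in $L_\ell$ that is a $\frac12\xi\sqrt n$-net of the ball of radius $3\sqrt n$. The \emph{candidates} are $\xk$, $w$, and the vectors $w-g$ with $g$ in one of the grids.
\item Let $u$ be a candidate with least $\sigma(u)$, and let $S$ index its $s$ largest entries in size. Let $x^{(k+1)}$ minimize $\|x_{S^c}\|_2$ over feasible $x$. Undo the rescaling.
\end{enumerate}
\end{algorithm}

Since $\sigma(x^{(k+1)})\le\|u_{S^c}\|_2=\sigma(u)\le\sigma(\xk)$, the sequence $\sigma(\xk)$ does not increase. If the algorithm stops, we regard the later iterates as constant. We measure cost in arithmetic operations on real numbers, including comparisons and square roots.

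\begin{prop}\label{cost}
One iteration of Algorithm \ref{alg} takes at most $C(\delta)n^{O(1)}$ operations, with an absolute exponent.
\end{prop}
\begin{proof}
Projection onto $\cB$ is explicit. Run $J$ projected subgradient steps for $\|x\|_1$ on $\cB$ from its center, with step size $2/\sqrt J$ and iterates $u_1,\dots,u_J$. The usual regret bound is
$$
\frac1J\sum_{j}\langle\sgn(u_j),u_j-x\rangle\le\frac{2n}{\sqrt J},\qquad x\in\cB .
$$
So $v=J^{-1}\sum_j\sgn(u_j)$ serves in Step 1 once $J\ge4/\kappa^2$. The objective of Step 2 is $3\sqrt n$-Lipschitz, and $\lceil36/\kappa^2\rceil$ subgradient steps suffice for it. Step 3 involves at most $n$ sets. For each, the classical Jacobi method reaches accuracy $\kappa$ after $O(n^2\log n)$ rotations, and the grid has bounded size. Step 4 consists of sorting and least squares.
\end{proof}

Step 3 is useful because of the next lemma. It holds for all sets at once, which matters because the sets produced by the algorithm depend on $A$.

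\begin{lem}\label{spec}
For $\beta\in(0,\delta]$ there are $K$ and $\Lambda\ge1$ such that w.h.p. the following holds. For all disjoint $O,Z$ with $|O|\ge d-\beta n/12$ and $|Z|\ge\beta n$, the form $Q_{O,Z}$ has at most $K$ eigenvalues below $1/288$.
\end{lem}
\begin{proof}
Apply Lemma \ref{gp}, with $a=0$ and $\eta=\beta/12$, to the first $l=\lceil d-\beta n/4\rceil$ columns of $B$. For a unit $z$ supported on them, at least $\beta n/12-1$ entries of $B_Oz$ exceed a constant in size. So there is $\tau_1\in(0,1)$ such that w.h.p. every $B_O$ has $l$ singular values at least $\tau_1\sqrt n$. Let $H$ be the sum of the eigenspaces of $B_O^\T B_O$ with eigenvalue below $\tau_1^2n$. Then $\dim H\le\beta n/4\le|Z|/4$.

Given $B_O$, the restriction of $B_Z$ to $H$ is Gaussian. Let $K=\lceil100/\beta\rceil$. If $\dim H\le|Z|/4$, then by (F3) this restriction has $K$ singular values below $\sqrt{|Z|}/4$ with probability at most $e^{-K|Z|/50}\le e^{-2n}$. There are at most $3^n$ pairs $(O,Z)$. So w.h.p. each $H$ contains a subspace $H'$, of codimension at most $K$ in $H$, on which $\|B_Zz\|_2\ge\frac14\sqrt{|Z|}\,\|z\|_2$.

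For $z=z'+z''$ with $z'\in H'$ and $z''\perp H$, we have
$$
\|B_Oz\|_2\ge\tau_1\sqrt n\|z''\|_2,\qquad \|B_Zz\|_2\ge\tfrac14\sqrt{|Z|}\,\|z'\|_2-3\sqrt n\|z''\|_2 .
$$
Consequently
$$
\|Bz\|_2\le3\sqrt n(\|z'\|_2+\|z''\|_2)\le12\sqrt{\frac n{|Z|}}\,\|B_Zz\|_2+\frac{39}{\tau_1\sqrt\beta}\|B_Oz\|_2 .
$$
With $\Lambda=16/(\tau_1^2\beta)$, this gives $\|Bz\|_2^2\le288\,Q_{O,Z}(Bz)$ on a subspace of codimension at most $K$.
\end{proof}

\section{Recovery results}
For a family $\cT$ of subsets of $\{1,\dots,n\}$, let $\cT^\eps$ consist of all sets $T'$ such that $|T'\setminus T|\le\eps n$ for some $T\in\cT$.

\begin{thm}[Support-wise uniform recovery with a linear margin]\label{main}
For every $\delta\in(0,\frac12]$ there are $\eps,c,C,n_0>0$, and a choice of the constants in Algorithm \ref{alg}, with the following property. Let $n\ge n_0$ and $\delta n\le m\le(1-\delta)n$. Let $\cT$ be any fixed family of index sets, and let $A$ be an $m\times n$ Gaussian matrix. With probability at least $1-e^{-cn}$, if basis pursuit recovers every member of $\cT$, then both statements below hold.
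\begin{itemize}
\item[(a)] Algorithm \ref{alg} recovers every member of $\cT^\eps$, and stops within $Cn\log n$ iterations when it does so.
\item[(b)] For every $\bx\in\R^n$ and every $k$, the iterates computed from $y=A\bx$ satisfy
$$
\|\xk-\bx\|_2\le C\Big(2^{-k}\|\bx\|_2+\min_{T\in\cT^\eps}\|\bx_{T^c}\|_2\Big).
$$
\end{itemize}
\end{thm}

\begin{cor}[Beyond the strong threshold]
For $A$ as in Theorem \ref{main}, w.h.p. Algorithm \ref{alg} recovers every vector with at most $s^*(A)+\eps n$ nonzero entries, in polynomially many operations.
\end{cor}
\begin{proof}
Apply the theorem to each family $\{T:|T|\le j\}$ with $0\le j\le n$, take a union bound, and use Proposition \ref{cost}.
\end{proof}

\begin{rmk}
The choice $\cT=\{T\}$ gives, for Gaussian matrices, a strict counterpart of the support-wise theorem of \cite{YX}. Block and tree models are other choices. Noisy data $y=A\bx+e$ are covered by applying (b) to $\bx+A^\dagger e$.
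\end{rmk}

\subsection{Directions in which basis pursuit nearly fails}
For a nonempty family $\cT$, put
$$
\phi(h)=\max_{T\in\cT}\phi_T(h),\qquad\Phi(B)=\max_{\|z\|_2=1}\phi(Bz),
$$
$$
N_\lam(B)=\{z:\|z\|_2=1,\ \phi(Bz)\ge-\lam n\}.
$$
The function $\phi$ is $1$-Lipschitz for the $\ell_1$ norm, so $\Phi$ is $\sqrt n$-Lipschitz for the Frobenius norm. Basis pursuit recovers all members of $\cT$ exactly when $\Phi(B)<0$.

\begin{defin}
The family $\cT$ is $\gamma$-tame if all its members have size at most $s$ and $\Prob(\Phi(B)\le\gamma n)\ge\frac12$.
\end{defin}

By (F1), a $\gamma$-tame family satisfies
\begin{equation}\label{top}
\Prob(\Phi(B)>2\gamma n)\le e^{-\gamma^2n/2}.
\end{equation}
For small $\lam$ and $\gamma$, every point of $N_\lam(B)$ is thus close in value to the global maximum. The three lemmas of this subsection exploit this fact.

\begin{lem}[Small width]\label{width}
There is $C$, depending only on $\delta$, such that the following holds. If $\cT$ is $\gamma$-tame and $0<\gamma\le\lam$, then w.h.p. $\omega(N_\lam(B))\le C\sqrt{\lam n}$.
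\end{lem}
\begin{proof}
The width is at most $\sqrt n$, so we may assume $\lam\le c_0/2$. Let $r=\lceil\lam n\rceil$. Choose a uniformly random set $I$ of $r$ indices, and form $B'$ by replacing the rows of $B$ in $I$ with fresh Gaussian rows $g_i$. Then $B'$ is Gaussian. Put $c_1=(c_0/12)^2$, and fix a matrix $B$ that satisfies (\ref{norms}) and
$$
\omega:=\omega(N_\lam(B))\ge\big(4+17\sqrt{2/c_1}\,\big)\sqrt r .
$$
We show that $\Phi(B')>2\gamma n$ with conditional probability at least $\frac14$. The lemma then follows from (\ref{top}).

Suppose that $z$ is a unit vector, $T\in\cT$, and $\phi_T(Bz)\ge-\lam n$. Then $2\|B_Tz\|_1\ge c_0n/2$, and so $|T|\ge c_1n$ by Cauchy--Schwarz. By the inequalities of Chebyshev and Markov, with probability at least $\frac12$ over $I$ we have
\begin{equation}\label{regular}
|I\cap T|\ge c_1r/2,\qquad\|B_Iz\|_1\le12r .
\end{equation}
For $J\subseteq I$, let $N_{I,J}$ be the set of unit $z$ for which some $T\in\cT$ satisfies $\phi_T(Bz)\ge-\lam n$, (\ref{regular}) and $I\cap T=J$. Let $g$ be an independent standard Gaussian vector, and apply (\ref{regular}) to a maximizer of $\langle g,z\rangle$ over $N_\lam(B)$. By (F1), the event
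$$
\max_J\sup_{z\in N_{I,J}}\langle g,z\rangle\ge\omega-\sqrt r
$$
has probability at least $\frac12-e^{-r/2}$ over $(I,g)$. For a set $I$ such that every $N_{I,J}$ has width below $\omega-3\sqrt r$, its probability over $g$ is at most $2^re^{-2r}$. So with probability at least $\frac13$ over $I$, some $J$ has $\omega(N_{I,J})\ge\omega-3\sqrt r$.

Fix such $I$ and $J$, and let $z$ maximize $\sum_{i\in J}\langle g_i,z\rangle$ over $N_{I,J}$. This $z$ is independent of the rows $g_i$ with $i\in I\setminus J$. With probability tending to one, therefore,
$$
\sum_{i\in J}\langle g_i,z\rangle\ge\sqrt{|J|}\,(\omega-4\sqrt r)\ge17r,\qquad\sum_{i\in I\setminus J}|\langle g_i,z\rangle|\le r .
$$
In that case $\Phi(B')\ge-\lam n-12r+17r-r\ge3r>2\gamma n$.
\end{proof}

\begin{lem}[Light tails]\label{tails}
There is $C_1$, depending only on $\delta$, such that the following holds. Let $\alpha\in(0,1)$, and let $\cT$ be $\gamma$-tame with $0<\gamma\le\sqrt\alpha$. Then w.h.p., for all $z\in N_{\sqrt\alpha}(B)$ and all index sets $Y$,
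$$
\|B_Yz\|_2^2\le C_1\big(\sqrt\alpha\,n+\alpha^{-1/4}\|B_Yz\|_1\big).
$$
\end{lem}
\begin{proof}
Let $|I|=\lfloor\alpha n\rfloor$, and let $B^I$ be $B$ with the rows in $I$ set to zero. The set $N^I=N_{4\sqrt\alpha}(B^I)$ is independent of $B_I$. By (F1) and (F2),
$$
\sup_{z\in N^I}\|B_Iz\|_2\le\sqrt{\alpha n}+\omega(N^I)+2\alpha^{1/4}\sqrt n
$$
except with probability $e^{-2\sqrt\alpha\,n}$. There are at most $(e/\alpha)^{\alpha n}\le e^{1.3\sqrt\alpha\,n}$ sets $I$, so w.h.p. this bound holds for all of them.

Under (\ref{norms}) we have $\|B_Iz\|_1\le3\sqrt\alpha\,n$ for unit $z$. Hence
$$
N_{\sqrt\alpha}(B)\subseteq N^I\subseteq N_{7\sqrt\alpha}(B).
$$
Lemma \ref{width} now gives $\|B_Iz\|_2^2\le C\sqrt\alpha\,n$ for all $I$ and all $z\in N_{\sqrt\alpha}(B)$. Let $I$ index the largest entries of $Bz$. Every other entry has size at most $\sqrt{2C}\,\alpha^{-1/4}$. Splitting $Y$ into $Y\cap I$ and $Y\setminus I$ proves the claim.
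\end{proof}

The third lemma is the key step. It rests on a monotonicity. If we move a row of $B$ along $z$ so as to shrink an entry of $Bz$ outside $T$, then $z$ gains as much as any unit vector can. So $z$ remains nearly optimal, and it can be identified from the new matrix. If $Bz$ had few small entries to begin with, the rows that we moved could be identified too, and a count of volumes rules this out.

\begin{lem}[No gap at zero]\label{gap}
There are $c_2,t_0>0$, depending only on $\delta$, such that for every $t\in(0,t_0]$ some $\lam>0$ has the following property. If $\cT$ is $(\lam/2)$-tame, then w.h.p.
\begin{equation}\label{many}
\#\{i\notin T:\ t<|(Bz)_i|<7t\}\ge c_2tn
\end{equation}
for all unit $z$ and $T\in\cT$ with $\phi_T(Bz)\ge-\lam n$.
\end{lem}
\begin{proof}
Let $\tau_0$ be given by Lemma \ref{gp} with $a=0$ and $\eta=\delta/4$. Put
$$
M=9/\sqrt\delta,\quad t_0=\tau_0/10,\quad c_2=\delta/(160M),\quad r=\lfloor c_2tn\rfloor .
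$$
We take $\lam$ so small that $\lam\le t$ and $2\lam n\le rt$. In this proof $o(1)$ denotes a quantity that tends to zero with $\lam$, for fixed $t$ and uniformly in large $n$. By (\ref{top}), w.h.p. $B$ belongs to
$$
\mathcal G=\{B:\ \|B\|\le3\sqrt n,\ \Phi(B)\le\lam n\}.
$$
All events below are semialgebraic, hence measurable.

{\bf Step 1: a violation produces many events.} Fix $u\in\{0,\pm1\}^n$ with support $I$ of size $r$, and fix a multiple $\mu$ of $\lam$ in $[9t,M]$. Write
$$
B=B^\circ+ug^\T,\qquad g=B^\T u/r .
$$
The vector $g$ is a centered isotropic Gaussian, independent of $B^\circ$. The number $\langle g,z\rangle$ is the mean of $u_i(Bz)_i$ over $I$, and the numbers $u_i(B^\circ z)_i$, $i\in I$, sum to zero.

Let $X$ be the set of unit $z$ such that $|(B^\circ z)_i|\le t$ for $i\in I$, and such that some $T\in\cT$ disjoint from $I$ satisfies
\begin{equation}\label{X}
\begin{gathered}
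\|B_Tz\|_1-\|B_{(T\cup I)^c}z\|_1\ge r\mu-\lam n,\\
\#\{i\notin T\cup I:\ t<|(Bz)_i|<7t\}\le r .
\end{gathered}
\end{equation}
The set $X$ is compact and symmetric, and it depends only on $B^\circ$. Define
$$
D(g)=\min_{z\in X}|\langle g,z\rangle|,\qquad F(u,\mu)=\{B\in\mathcal G:\ X\ne\emptyset,\ D(g)\le\mu+\lam\}.
$$

Call $B$ \emph{bad} if it lies in $\mathcal G$, satisfies the conclusion of Lemma \ref{gp} that defines $\tau_0$, and has a pair $(z,T)$ as in the statement that violates (\ref{many}). For such a pair, at least $3m/4$ entries of $Bz$ exceed $\tau_0$ in size. At most $m/2$ of them lie in $T$, and at most $m/8$ exceed $M$. So some subinterval of $(\tau_0,M]$ of length at most $t$ contains the sizes of at least $\delta tn/(16M)\ge10r$ entries outside $T$. Choose any $r$ of these entries. Let $u$ record their signs, and let $\mu$ be their mean size rounded down to a multiple of $\lam$. Then $z\in X$ and $B\in F(u,\mu)$. Since $\binom{10r}{r}\ge10^r$, we obtain
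\begin{equation}\label{source}
10^r\,\Prob(B\mbox{ is bad})\le\sum_{u,\mu}\Prob(F(u,\mu)).
\end{equation}

{\bf Step 2: moving the rows does not decrease probability.} Let $B\in F(u,\mu)$. Choose $z=z(g)\in X$ with $\langle g,z\rangle=D(g)$, and take $T$ as in (\ref{X}). The function $a\mapsto\sum_{i\in I}|a+u_i(B^\circ z)_i|$ is convex and equals $r|a|$ for $|a|\ge t$. Hence $\|B_Iz\|_1\le r\max\{D(g),t\}$, and
$$
\lam n\ge\phi_T(Bz)\ge r\mu-\lam n-r\max\{D(g),t\}.
$$
It follows that $D(g)\ge\mu-t$. Put $\nu=\mu-4t\ge5t$ and $B'=B-\nu uz^\T$. The mean of $u_i(B'z)_i$ over $I$ is $D(g)-\nu\in[3t,5t]$. So the triple $(u,z,T)$ has the following properties:
\begin{itemize}
\item[(i)] $B'+\nu uz^\T\in\mathcal G$;
\item[(ii)] $\phi_T(B'z)\ge r\nu-2\lam n$;
\item[(iii)] $u_i(B'z)_i\in[2t,6t]$ whenever $u_i\ne0$;
\item[(iv)] the set $H=\{i\notin T:t<|(B'z)_i|<7t\}$ has at most $2r$ elements.
\end{itemize}
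Let $F'(u,\mu)$ be the set of all matrices $B'$ for which some unit $z$ and some $T\in\cT$ satisfy (i)--(iv). We claim that
\begin{equation}\label{expand}
\Prob(F(u,\mu))\le\Prob(F'(u,\mu)).
\end{equation}

Fix $B^\circ$. Passing from $B$ to $B'$ replaces $g$ by $\Theta(g)=g-\nu z(g)$. The function $D$ is $1$-Lipschitz and $\nu<D(g)$. So $g$ and $\Theta(g)$ lie in the same component of the open set $\{D>0\}$. On a component, $\langle\cdot,z\rangle$ has constant sign for each $z\in X$. If $g_1,g_2$ lie in one component and $z_j=z(g_j)$, we therefore have
$$
\langle g_1,z_2\rangle\ge\langle g_1,z_1\rangle,\qquad\langle g_2,z_1\rangle\ge\langle g_2,z_2\rangle .
$$
Thus $\langle g_1-g_2,z_1-z_2\rangle\le0$, and $\|\Theta(g_1)-\Theta(g_2)\|_2\ge\|g_1-g_2\|_2$. So $\Theta$ has a $1$-Lipschitz inverse on each component. The components are disjoint and countably many, and hence $\Theta$ does not decrease outer Lebesgue measure. Also $\|\Theta(g)\|_2\le\|g\|_2$, because $\langle g,z(g)\rangle\ge\nu$. Inside each centered ball, the section of $F'(u,\mu)$ at $B^\circ$ thus has at least the volume of the section of $F(u,\mu)$. The Gaussian density is a mixture of indicators of such balls, and (\ref{expand}) follows.

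{\bf Step 3: the new matrix nearly determines $u$.} Fix $\mu$ and $B'$. Let $(u,z,T)$ and $(\tilde u,\tilde z,\tilde T)$ both satisfy (i)--(iv). Replacing $(\tilde u,\tilde z)$ by its negative if necessary, assume $q=\langle z,\tilde z\rangle\ge0$. Put $h=B'z$. By (i) for the second triple,
\begin{equation}\label{compare}
\phi_T(h+\nu q\tilde u)\le\lam n .
\end{equation}
By (ii) for the first triple, the left side is at least $r\nu(1-q)-2\lam n$. Hence $1-q=o(1)$. Since $\|B'\|\le(3+M)\sqrt n$, we get $\|h-B'\tilde z\|_2=o(1)\sqrt n$. By (iii), all but $o(1)n$ indices in the support of $\tilde u$ then satisfy $t<\tilde u_ih_i<7t$.

Suppose that $j$ of the indices satisfying this inequality lie in $T$. Adding $\nu q\tilde u$ to $h$ raises $\phi_T$ by $\nu q$ at each of them. It lowers $\phi_T$ by at most $\nu q$ at each of the other $r-j$ indices. The left side of (\ref{compare}) is thus at least $2\nu qj-2\lam n$, and so $j=o(1)n$.

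Consequently, up to a global sign and $o(1)n$ exceptional entries, $\tilde u$ is the restriction of $\sgn(h)$ to a subset of $H$. By (iv), this leaves at most $2\cdot4^re^{o(1)n}$ possibilities for $\tilde u$, which is at most $5^r$ if $\lam$ is small. Every matrix therefore lies in $F'(u,\mu)$ for at most $5^r$ vectors $u$. Combining this with (\ref{source}) and (\ref{expand}) gives
$$
\Prob(B\mbox{ is bad})\le(M/\lam)\,2^{-r}.\qedhere
$$
\end{proof}

\subsection{One iteration}
We choose the constants in the following order. Each depends only on $\delta$.
\begin{enumerate}
\item Put $\xi=1/(8C_0)$. Choose $\theta\in(0,1)$ small, as required after (\ref{Qsmall}).
\item Put $t=c_0\theta/84$ and $\beta=c_2t/2$. For small $\theta$ we have $t\le t_0$ and $\beta\le\delta$. Take $\lam$ from Lemma \ref{gap}, $K$ and $\Lambda$ from Lemma \ref{spec}, and $\tau$ from (\ref{dual}) with $\eta=\beta/24$.
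\item Put $\alpha_1=\theta^3$ and $\alpha_2=(\theta/\Lambda)^2$.
\item Choose $\kappa\le\frac14$ small in terms of all the preceding constants.
\item Put $\gamma=\min\{\lam/2,\sqrt{\alpha_1},\sqrt{\alpha_2},c_0\kappa/6\}$.
\end{enumerate}

\begin{prop}\label{step}
Let $\cT$ be $\gamma$-tame. W.h.p. the following holds for all $\bx\in\R^n$, all $T\in\cT$ and all feasible $\xk$ with $\sigma(\xk)>0$. If $\|\bx_{T^c}\|_2\le\kappa\,\sigma(\xk)$, then the vector $u$ of Step 4 satisfies $\sigma(u)\le\frac12\sigma(\xk)$.
\end{prop}
\begin{proof}
We work on the event where (\ref{norms})--(\ref{dual}) hold, $\Phi(B)\le2\gamma n$, and the conclusions of Lemmas \ref{spec}, \ref{tails} and \ref{gap} hold with the constants above. Now $o(1)$ denotes a quantity that tends to zero with $\kappa$, uniformly in $n$, $\bx$ and $\xk$.

Rescale $\bx$ together with $y$. Then $\|\xk-\bx\|_2\le\sqrt n$ by (\ref{ident}), and $\|\bx_{T^c}\|_1\le\kappa n$. It suffices to find a candidate $u'$ with $\|u'-\bx\|_2\le\xi\sqrt n$. Indeed, in that case
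$$
\sigma(u)\le\|u'_{T^c}\|_2\le\xi\sqrt n+\|\bx_{T^c}\|_2\le(\tfrac14+\kappa)\,\sigma(\xk).
$$

{\bf The tilt confines $\bx$ to about $m$ coordinates.} The triangle inequality gives
\begin{equation}\label{cone}
\|x\|_1\ge\|\bx\|_1-\phi_T(x-\bx)-2\kappa n .
\end{equation}
For $x\in\cB$ we have $\|x-\bx\|_2\le3\sqrt n$, and so $\phi_T(x-\bx)\le6\gamma n/c_0\le\kappa n$. Hence $\min_\cB\|x\|_1\ge\|\bx\|_1-3\kappa n$. Also, $\cB$ contains all feasible points within $\sqrt n$ of $\bx$, so $\min_\cB\langle v,x\rangle\le\langle v,\bx\rangle-\sqrt n\|\Pi v\|_2$. Write $\Delta(x)=\|x\|_1-\langle v,x\rangle\ge0$. By the choice of $v$,
\begin{equation}\label{slack}
\Delta(\bx)+\sqrt n\|\Pi v\|_2\le4\kappa n .
\end{equation}
All but $o(1)n$ entries of $\Pi v$ are thus at most $\tau$ in size. Applying (\ref{dual}) to $v-\Pi v$ gives $|U|\le m+\beta n/12$. So the set $O=U^c$ has $|O|\ge d-\beta n/12$.

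Put $h=w-\bx\in V$. Comparing $w$ with $\bx$ in Step 2 gives $\Delta(w)\le5\kappa n+\sqrt\kappa\|h\|_1=o(1)n$. Every $x$ satisfies $\tau\|x_O\|_1\le\Delta(x)$. Moreover $\|w\|_1-\|\bx\|_1=\Delta(w)-\Delta(\bx)+\langle\Pi v,h\rangle$. By (\ref{cone}) and (\ref{slack}), therefore,
\begin{equation}\label{near}
\|h_O\|_1=o(1)n,\qquad\phi_T(h)\ge-o(1)n .
\end{equation}
If $\|h\|_2\le\xi\sqrt n$, take $u'=w$. Otherwise $h=\rho Bz$ with $z$ a unit vector and $\xi/3\le\rho\le3/c_0$. By (\ref{near}), Lemmas \ref{tails} and \ref{gap} apply to $z$ and $T$ once $\kappa$ is small.

{\bf Many entries of $w$ in $U$ are small.} By Lemma \ref{gap}, at least $2\beta n$ indices $i\notin T$ satisfy $\xi t/3<|h_i|<\theta/4$. By (\ref{near}), all but $o(1)n$ of them lie in $U$. All but $o(1)n$ of them also have $|\bx_i|\le\theta/4$, and then $|w_i|\le\theta/2$. Thus
\begin{equation}\label{big}
|Z_{\theta/2}|\ge\beta n .
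\end{equation}

{\bf The error is small on those entries.} For $i\in U$, put $a_i=\sgn(v_i)w_i$, $b_i=\sgn(v_i)\bx_i$ and $\pi_i=p'(a_i)$. Compare $w$ in Step 2 with $w-\zeta h\in\cB$, where $\zeta=\kappa^{1/4}$. By convexity and (\ref{slack}), $\Delta(w-\zeta h)\le\Delta(w)+4\kappa n$. Since $p'$ is $(1/\theta)$-Lipschitz, we obtain
$$
\sqrt\kappa\Big(\zeta\sum_{i\in U}\pi_i(b_i-a_i)-\frac{9\zeta^2n}{2\theta}\Big)\le5\kappa n .
$$
So $\sum\pi_i(b_i-a_i)\le o(1)n$. If $\pi_i>0$, then $a_i<\theta$, and hence
$$
|h_i|=(b_i-a_i)+2(a_i-b_i)_+\le(b_i-a_i)+2\theta+2(b_i)_- .
$$
Now $\sum(b_i)_-\le\Delta(\bx)\le4\kappa n$, while $\sum\pi_i\ge\beta n/2$ by (\ref{big}). For small $\kappa$, it follows that
$$
\sum_{i\in U}\pi_i|h_i|\le3\theta\sum_{i\in U}\pi_i .
$$
We have $\theta\pi_i=\int_0^\theta\mathbf 1_{\{i\in Z_\ell\}}\,d\ell$, and $|Z_\ell|$ is nondecreasing in $\ell$. Therefore
$$
\int_{\theta/2}^\theta\|h_{Z_\ell}\|_1\,d\ell\le3\theta\int_0^\theta|Z_\ell|\,d\ell\le6\theta\int_{\theta/2}^\theta|Z_\ell|\,d\ell .
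$$
So some $Z=Z_\ell$ satisfies $|Z|\ge\beta n$ and $\|h_Z\|_1\le6\theta|Z|$.

{\bf The spectral step finds the error.} Apply Lemma \ref{tails} to $Z$ with $\alpha_1$, and to $O$ with $\alpha_2$. Since $\rho\le3/c_0$, there is $C$ depending only on $C_1$ and $c_0$ such that
$$
\frac n{|Z|}\|h_Z\|_2^2\le C\Big(\frac{\theta^{3/2}}\beta+6\theta^{1/4}\Big)n,\qquad\Lambda\|h_O\|_2^2\le C\theta n+o(1)n .
$$
The ratio $\beta/\theta$ does not depend on $\theta$. So for small $\kappa$,
\begin{equation}\label{Qsmall}
Q_{O,Z}(h)\le C_2\theta^{1/4}n,
\end{equation}
where $C_2$ does not depend on $\theta$. We require $1200\,C_2\theta^{1/4}\le\xi^2$. By Lemma \ref{spec}, allowing for the tolerance $\kappa$ in Step 3,
$$
\Big(\frac1{288}-\kappa\Big)\dist(h,L_\ell)^2\le Q_{O,Z}(h)+2\kappa\|h\|_2^2\le\Big(\frac{\xi^2}{1200}+18\kappa\Big)n .
$$
For small $\kappa$ this gives $\dist(h,L_\ell)\le\frac12\xi\sqrt n$. Some grid point $g$ is then within $\xi\sqrt n$ of $h$, and we take $u'=w-g$.
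\end{proof}

\subsection{Proof of Theorem \ref{main}}
Put $\eps=\min\{\gamma^2/64,\delta/120\}$. We may assume that $\cT$ is nonempty. If some member has size at least $m/2-\delta n/30$, then by Lemma \ref{size} basis pursuit fails w.h.p., and there is nothing to prove. The same is true if $\Prob(\Phi(B)<0)<e^{-\eps n}$.

In the remaining case, all members of $\cT^\eps$ have size at most $s$. By (F1), the median of $\Phi(B)$ is at most $\sqrt{2\eps}\,n$, and w.h.p. $\Phi(B)\le2\sqrt\eps\,n$. If $|T'\setminus T|\le\eps n$, then (\ref{norms}) gives $\phi_{T'}(Bz)\le\phi_T(Bz)+6\sqrt\eps\,n$ for unit $z$. Hence $\cT^\eps$ is $\gamma$-tame, and Proposition \ref{step} applies to it.

Let $T\in\cT^\eps$ and write $\sigma_k=\sigma(\xk)$. This sequence does not increase, and it at least halves whenever $\sigma_k\ge\|\bx_{T^c}\|_2/\kappa$. Also $\sigma_0\le\|x^{(0)}\|_2\le\|\bx\|_2$. Thus
$$
\sigma_k\le\max\{2^{-k}\|\bx\|_2,\ \|\bx_{T^c}\|_2/\kappa\},
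$$
and (b) follows from (\ref{ident}).

For (a), let $\bx$ be supported in $T$. Let $M_k$ be the largest of the numbers $|\bx_i|$ that do not exceed $C_0\sigma_k$. In Step 4, every $i\notin S$ satisfies
$$
|\bx_i|\le\sigma(u)+\|u-\bx\|_2\le C_0\sigma_k .
$$
Since $\bx$ is feasible, $\sigma_{k+1}\le\|\bx_{S^c}\|_2\le\sqrt n\,M_k$. If $M_k=0$, then $\sigma_{k+1}=0$, and $x^{(k+1)}=\bx$ by (\ref{ident}). Otherwise, $C_0\sigma_j<M_k$ for some $j=k+O(\log n)$, and then $M_j<M_k$. The numbers $|\bx_i|$ take at most $n$ values, so the algorithm stops at $\bx$ within $O(n\log n)$ iterations. \qed

\section{An explicit gain for nearly square matrices}
When $d$ is a small fraction of $n$, the entries of every kernel vector look Gaussian. The largest fraction $\Prob(|g|>\sqrt{2\log2})=0.239\ldots$ of the entries of a Gaussian vector carries half of its $\ell_1$ norm. So w.h.p. $s^*(A)<0.24n$, as observed in \cite{DMT}. In this regime an explicit inequality can replace section 4.1. The tilt that we use is the capped-$\ell_1$ tilt of \cite{YX}.

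\begin{thm}\label{square}
There are an absolute constant $\eta>0$ and an algorithm using polynomially many operations such that the following holds. If $A$ is an $m\times n$ Gaussian matrix with $1\le n-m\le\eta n$, then w.h.p. the algorithm recovers every vector with at most $0.31n$ nonzero entries.
\end{thm}
\begin{proof}
Here $s=\lfloor0.31n\rfloor$, and $\sigma$ is defined with this $s$. For $\eta\le0.1$, Lemma \ref{gp} again gives (\ref{ident}), now with an absolute $C_0$.

{\bf A scalar inequality.} Let $\ell=1/1.3$, $a=1/2.08$ and $b=a/(1.3-\ell)=0.9057\ldots$. Define
$$
\psi(t)=\begin{cases}
1&\text{if }|t|\le\ell,\\
1-a|t|-b(t^2-1)&\text{if }\ell\le|t|\le1.04,\\
a|t|-b(t^2-1)&\text{if }1.04\le|t|\le1.3,\\
0&\text{if }|t|\ge1.3 .
\end{cases}
$$
This function is Lipschitz and takes values in $[0,1]$. For all real $t$ and $t'$,
\begin{equation}\label{scalar}
\mathbf 1_{\{t'=t\}}-\mathbf 1_{\{|t'|>\ell\}}\big(at\,\sgn(t')+b(t^2-1)\big)\le\psi(t).
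\end{equation}
If $t'\ne t$, the left side is at most $(a|t|-b(t^2-1))_+$. This is at most $\psi(t)$, because $b+a^2/(4b)<1$ and because $2a|t|\le1$ for $|t|\le1.04$. If $t'=t$, equality holds for $|t|\le1.04$, and for larger $|t|$ we use $1-a|t|\le a|t|$. With $\varphi$ the density of a standard normal variable $g$,
\begin{align*}
\E\psi(g)={}&\Prob(|g|\le1.04)+2a\big(2\varphi(1.04)-\varphi(\ell)-\varphi(1.3)\big)\\
&+2b\big(1.3\,\varphi(1.3)-\ell\varphi(\ell)\big)\\
<{}&0.7017-0.0034-0.0099=0.6884 .
\end{align*}

{\bf Two uniform estimates.} For suitable absolute $\zeta,\eta>0$ and $K=\lceil2/\eta\rceil$, w.h.p. the following hold.
\begin{itemize}
\item[(i)] $\sum_i\psi(h_i)\le0.689n$ for all $h\in V$ with $(1-\zeta)\sqrt n\le\|h\|_2\le\sqrt n$.
\item[(ii)] For every $Z$, the form $\|h_Z\|_2^2$ on $V$ has at most $K$ eigenvalues above $|Z|/n+10^{-4}$.
\end{itemize}
W.h.p. all singular values of $B$ lie within $2\sqrt{\eta n}$ of $\sqrt n$. For a fixed unit $z$, Hoeffding's inequality gives $\sum\psi((Bz)_i)\le0.6885n$ except with probability $e^{-cn}$, where $c$ is absolute. If $\eta$ is small in terms of $\zeta$, this holds w.h.p. on a $\zeta$-net of the sphere, which has at most $(3/\zeta)^{\eta n}$ points. Each $h$ in (i) is within $O(\zeta+\sqrt\eta)\sqrt n$ of $Bz$ for some $z$ in the net. So (i) follows for small $\zeta$, since $\psi$ is Lipschitz. By (F3), $B_Z$ has $K$ singular values above $\sqrt{|Z|}+3\sqrt{\eta n}$ with probability at most $e^{-n}$. A union bound over the $2^n$ sets $Z$ gives (ii) for small $\eta$.

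{\bf The iteration.} Let $\bx$ be $s$-sparse, let $w$ be feasible with $\sigma(w)>0$, and put $h=w-\bx$. We know that $\sigma(w)\le\|h\|_2\le C_0\sigma(w)$. By trying a bounded number of rescalings, we may assume that $(1-\zeta)\sqrt n\le\|h\|_2\le\sqrt n$. Put
$$
Z=\{i:|w_i|>\ell\},\qquad R_i=\sgn(w_i)\mathbf 1_{\{i\in Z\}} .
$$
We have $w_i=h_i$ for at least $0.69n$ indices. Summing (\ref{scalar}) with $(t,t')=(h_i,w_i)$ and using (i) gives
$$
a\langle R,h\rangle+b\big(\|h_Z\|_2^2-|Z|\big)\ge10^{-3}n .
$$
Diagonalize the form in (ii) to accuracy $10^{-5}$. Let $L$ be spanned by $\Pi R$ and the top $\min\{K,d\}$ eigenvectors, and let $\chi\sqrt n$ be the norm of the projection of $h$ onto $L$. Then $\langle R,h\rangle\le\chi n$, and (ii) gives $\|h_Z\|_2^2\le\chi^2n+|Z|+2\cdot10^{-4}n$. Hence $\chi\ge4\cdot10^{-4}$. Take a $2\cdot10^{-4}\sqrt n$-net of the ball of radius $\sqrt n$ in $L$. It contains a point $g$ with
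$$
\|w-g-\bx\|_2^2\le(1-10^{-7})\|w-\bx\|_2^2 .
$$

From any feasible vector we can thus compute a bounded list of feasible vectors, one of which is closer to $\bx$ by a fixed factor. Start from $\xk$ and repeat this a bounded number of times on all members of the list, keeping any vector with $\sigma=0$. We obtain a bounded list that contains a point within $\|\xk-\bx\|_2/(2C_0)\le\frac12\sigma(\xk)$ of $\bx$. Use this list as the candidates in Step 4 of Algorithm \ref{alg}. Then $\sigma(u)\le\frac12\sigma(\xk)$, and the argument of section 4.3 gives exact recovery in $O(n\log n)$ iterations.
\end{proof}

\section{Conclusions}
For Gaussian matrices with $m/n$ bounded away from $0$ and $1$, the null space property is not the limit of efficient uniform recovery. One algorithm improves on basis pursuit by a linear number of nonzero entries, for every family of supports fixed in advance. For nearly square Gaussian matrices, the recoverable fraction rises from $0.239$ to at least $0.31$.

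These are results about what is possible in polynomial time. The grids have bounded but very large size, and we make no claim of practical speed. We also do not treat non-Gaussian or coherent matrices, and we do not determine the best margin that an efficient method can achieve at a given aspect ratio.

\end{document}
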